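# Convergence of a Smoothing Newton Algorithm to a Vertex Solution of the Monotone LCP from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for the monotone linear complementarity problem (LCP) typically end in the relative interior of the solution set. We ask where Newton's method ends when it is applied to the Chen-Harker-Kanzow-Smale (CHKS) smoothing reformulation. We assume only that the matrix is positive semidefinite and that a solution exists. Our algorithm uses the plain Newton direction and an Armijo line search whose first trial step is below one. It is started on the affine constraint with a positive smoothing parameter. We prove that (i) from every such starting point the whole sequence converges $Q$-quadratically to the analytic center of a bounded face of the solution set; (ii) for almost every starting point this face is a vertex; and (iii) every vertex attracts all nearby starting points. Hence, if there is more than one solution, the limit is almost never strictly complementary. The description of the limit in (i) also holds for every uncorrected CHKS Newton iteration on the affine constraint whose residual tends to zero and whose smoothing parameter decreases $Q$-superlinearly.

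**Keywords** Linear complementarity problem, smoothing Newton method, vertex solution, analytic center, quadratic convergence.

# 1 Introduction

Smoothing Newton methods replace a complementarity problem by smooth equations with a parameter $\mu$, and drive $\mu$ to zero during the Newton iteration. The best known choice is the CHKS function [2, 12, 17]. Burke and Xu [1] used it in a path-following method, and Qi, Sun, and Zhou (QSZ) [16] treated $\mu$ as an unknown. Their local analyses require a unique solution. Tseng [22] and Engelke and Kanzow [5] allowed many solutions but required strict complementarity. Huang, Qi, and Sun [11] added a correction term to the QSZ equation. For monotone problems with a bounded solution set, they obtained quadratic convergence whenever some accumulation point is strictly complementary.

The hypothesis in [11] concerns the point that the algorithm happens to approach. This suggests a question: *which solution does a smoothing Newton method select when the correction term is absent?*

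For interior-point methods the corresponding question is well understood. A large class of them has only maximally complementary accumulation points [8], and a vertex is recovered by a separate procedure [14]. Sun and Huang [20] designed a smoothing algorithm that also ends at a maximally complementary solution. Fast convergence without uniqueness or strict complementarity is available for other algorithms, for example [3, 19]. The closest recent works are those of Ding, Feng, and Li [4] on polyhedral projection and of Ge, Chen, and Jiang [6] on convex-linear minimax problems. Both restore fast convergence of a semismooth Newton method by an explicit subroutine that moves the iterate to an extreme point or to a smaller face. We show that the CHKS Newton direction performs such a move by itself.

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, we consider the LCP

$$(x,s)\ge 0,\qquad s=Mx+q,\qquad x^Ts=0, \tag{1.1}$$

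and denote its solution set by $\mathcal S$. The following assumption is in force throughout.

**Assumption 1.1** *$M$ is positive semidefinite, not necessarily symmetric, and $\mathcal S\neq\emptyset$.*

Then $\mathcal S$ is a polyhedron, possibly unbounded. We call the analytic center of a bounded face of $\mathcal S$ a *face center*. There are finitely many face centers, and the vertices are among them. Our results are as follows.

- Algorithm 2.1, which solves one linear system and does one line search per iteration, converges $Q$-quadratically to a face center from every admissible starting point (Theorems 4.2 and 5.1).
- For almost every starting point its limit is a vertex, and every vertex is the limit for a nonempty open set of starting points (Theorem 6.1).
- Every uncorrected CHKS Newton sequence with vanishing residual and $Q$-superlinearly decreasing $\mu$ converges to a face center (Theorem 4.1). Under the QSZ parameter rule, the only possible strictly complementary limit is the analytic center of $\mathcal S$ (Corollary 4.1).

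We know of no earlier result of this kind for smoothing methods. The mechanism is the following. If the Newton equation aims at reducing $\mu$ to $\sigma\mu$, then near $\mathcal S$ the Newton step is approximately $2\sigma-1$ times the Newton step *toward* the analytic center of the current face. For small $\sigma$ the iterates are pushed away from that center. The correction term of [11] reproduces the neutral value $\sigma=1/2$ (Remark 3.1).

Several ingredients come from elsewhere. For $\sigma=0$ the limiting map on a face is the FOCUSS iteration of Gorodnitsky and Rao [7], whose logarithmic descent function and attraction to sparse solutions of linear equations are known. The relation between CHKS and interior-point directions was studied by Xu and Burke [24]. Scaled monotonicity estimates appear in [5, 11, 22]. The measure argument in Section 6 follows the pattern used for saddle points in [13]. The difficulty here is that the iterates lie off the solution set, and that the Newton map need not be smooth at a degenerate limit.

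Section 2 states the algorithm, and Section 3 describes the Newton point near a face. Global convergence, the rate, and convergence to a vertex are proved in Sections 4, 5, and 6. Section 7 concludes.

We write $w=(x,s)$, $z=(\mu,w)$, $y=x-s$, and $e=(1,\dots,1)^T$. Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Let

$$\mathcal F:=\{w: s=Mx+q\},\qquad \mathcal F_0:=\{(u,v): v=Mu\},\qquad Z:=\Re_{++}\times\mathcal F .$$

Derivatives and Lebesgue measure on $Z$ are taken within the affine space $\Re\times\mathcal F$. The letter $C$ denotes a positive constant that may change from line to line.

# 2 A Smoothing Newton Algorithm

For $z\in\Re\times\mathcal F$ define

$$r_i:=\sqrt{y_i^2+4\mu^2},\qquad \Phi(z):=x+s-r,\qquad H(z):=(\mu,\Phi(z)),\qquad \theta(z):=\|H(z)\|.$$

Then $H(z)=0$ if and only if $\mu=0$ and $w\in\mathcal S$. For $z\in Z$ and $\sigma\in[0,1]$, the *uncorrected Newton equation* is

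$$H(z)+H'(z)\Delta z=(\sigma\mu,0),\qquad \Delta z\in\Re\times\mathcal F_0. \tag{2.1}$$

Put $\hat x:=(r+y)/2$, $\hat s:=(r-y)/2$, and $\hat w:=(\hat x,\hat s)$. On $Z$ we have

$$\hat w>0,\qquad \hat x\hat s=\mu^2e,\qquad \hat x+\hat s=r,\qquad x-\hat x=s-\hat s=\Phi(z)/2. \tag{2.2}$$

For $h=(u,v)\in\Re^{2n}$, let $A_zh:=u/\hat x+v/\hat s$.

**Lemma 2.1** *Let $z\in Z$. Then $\|h/\hat w\|\le\|A_zh\|$ for all $h\in\mathcal F_0$. Equation (2.1) has a unique solution, and $z^+:=z+\Delta z=(\sigma\mu,w^+)$, where $w^+$ is the unique point of $\mathcal F$ with*

$$A_zw^+=2\sigma e. \tag{2.3}$$

**Proof.** For $h=(u,v)\in\mathcal F_0$ we have $(u/\hat x)^T(v/\hat s)=u^TMu/\mu^2\ge0$. This gives the inequality, so $A_z:\mathcal F_0\to\Re^n$ is bijective. Regarded as a function on $\Re^{2n+1}$, $\Phi$ is positively homogeneous, so $\Phi'(z)z=\Phi(z)$. Hence the second block of (2.1) says that $\Phi'(z)z^+=0$. Finally,

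$$\Phi'(z)(m,h)=(2\mu^2/r)\,\bigl(A_zh-2(m/\mu)e\bigr),$$

which yields (2.3). $\square$

We call $z^+$ the *Newton point*. Note that $|y_i^+|\le\|w^+/\hat w\|\,r_i$. For $\lambda\in[0,1]$ set

$$z(\lambda):=z+\lambda\Delta z,\qquad E(\lambda):=(1-\lambda)\Phi(z)-\Phi(z(\lambda)).$$

The triangle inequality gives

$$\theta(z(\lambda))\le(1-\lambda)\theta(z)+\lambda\sigma\mu+\|E(\lambda)\|. \tag{2.4}$$

**Lemma 2.2** *For each $i$ the following hold.*

*(i) $0\le E_i(\lambda)\le2|y_i^+|+4\sigma\mu$.*

*(ii) If $|y_i^+|\le\Gamma r_i$ and $\lambda\le1/(2\Gamma+4)$, then $E_i(\lambda)\le2(\Gamma+1)^2\lambda^2\mu$.*

*(iii) If $\mu\to0$ while $y_i$ and $y_i^+$ tend to the same nonzero number, then $E_i(\lambda)=O(\mu^2)$ uniformly in $\lambda$ and $\sigma$.*

**Proof.** Let $\pi:=(y_i,2\mu)$ and $\pi^+:=(y_i^+,2\sigma\mu)$, so that $\|\pi\|=r_i$. The components of $(1-\lambda)\pi+\lambda\pi^+$ parallel and perpendicular to $\pi$ are

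$$\alpha=(1-\lambda)r_i+\lambda\pi^T\pi^+/r_i,\qquad \beta=2\lambda\mu|y_i^+-\sigma y_i|/r_i .$$

Since $\Phi'(z)z(\lambda)=(1-\lambda)\Phi(z)$, we have $E_i(\lambda)=\sqrt{\alpha^2+\beta^2}-\alpha$. This lies in $[0,2\lambda\|\pi^+\|]$, which proves (i).

If $\alpha\ge r_i/2$, then $E_i(\lambda)\le\beta^2/r_i$. In case (ii), $\alpha\ge(1-\lambda(\Gamma+2))r_i\ge r_i/2$, $\beta\le2\lambda\mu(\Gamma+1)$, and $r_i\ge2\mu$. In case (iii), $r_i$ is bounded away from zero, $\alpha/r_i\to1$, and $\beta=O(\mu)$. $\square$

**Algorithm 2.1** *(A Smoothing Newton Algorithm)*

**Step 0** *Choose $c,\delta\in(0,1)$ and $z^0\in Z$. Set $k:=0$.*

**Step 1** *Compute $\Delta z^k$ from (2.1) at $z=z^k$ with $\sigma=0$.*

**Step 2** *Put $\bar\lambda(z^k):=\dfrac{2+\|\Delta z^k\|}{2+2\|\Delta z^k\|}$. Let $\lambda_k$ be the largest of the numbers $\delta^m\bar\lambda(z^k)$, $m=0,1,\dots$, that satisfies*

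$$\theta(z^k+\lambda_k\Delta z^k)\le(1-c\lambda_k)\theta(z^k). \tag{2.5}$$

**Step 3** *Set $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.*

**Remark 2.1** We have $1/2<\bar\lambda<1$, so $\mu_{k+1}=(1-\lambda_k)\mu_k>0$ and the iterates stay in $Z$. Since $\mu\le\theta(z)$, (2.4) and Lemma 2.2(ii) show that Step 2 terminates. They also show that $\lambda_k$ is bounded away from zero as long as $w^+/\hat w$ is bounded along the iterates.

# 3 The Newton Point near a Face

Index the coordinates of $w$ by $j=1,\dots,2n$. Let $j'$ be the partner of $j$, so that $i$ and $n+i$ are partners. A set $K$ of indices is *complementary* if it contains no pair of partners. For such $K$ put

$$K':=\{j':j\in K\},\qquad J:=\{i\le n: i\notin K,\ i'\notin K\},\qquad \rho(z):=\|(\mu,y_J)\|,$$

$$L_K:=\{h\in\mathcal F_0:\operatorname{supp}h\subseteq K\},\qquad \mathcal S_K:=\{w\in\mathcal F: w\ge0,\ \operatorname{supp}w\subseteq K\}\subseteq\mathcal S .$$

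For $h=(u,v)$ we abbreviate $h_J:=(u_J,v_J)$. The function $\rho$ is a seminorm, and $\rho(z)\le\sqrt2\|z\|$.

Let $\bar w\in\mathcal S$ have support $K$. Then $\mathcal S_K$ is the smallest face of $\mathcal S$ containing $\bar w$, and its affine hull is $\bar w+L_K$. Thus $\bar w$ is a vertex exactly when $L_K=\{0\}$. Every $w\in\mathcal S$ satisfies

$$0\le(x-\bar x)^T(s-\bar s)=-x^T\bar s-\bar x^Ts,$$

so $w_{K'}=0$. Consequently,

$$\mathcal S_K=\{w\in\mathcal S: y_J=0\}. \tag{3.1}$$

The analytic center of $\mathcal S_K$ is the maximizer of the strictly concave function $\Psi_K(w):=\sum_{j\in K}\log w_j$ on the relative interior of $\mathcal S_K$. It exists exactly when $\mathcal S_K$ is bounded. The Newton direction $\nu=\nu(\bar w)\in L_K$ for this maximization problem is defined by

$$\sum_{j\in K}\frac{\ell_j\nu_j}{\bar w_j^2}=\sum_{j\in K}\frac{\ell_j}{\bar w_j}\qquad\text{for all }\ell\in L_K. \tag{3.2}$$

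Hence $\bar w$ is a face center if and only if $\nu(\bar w)=0$.

The next lemma takes the place of a bound on $H'(z)^{-1}$.

**Lemma 3.1** *Let $K$ be complementary and $\varepsilon>0$. There is a constant $C=C(M,K,\varepsilon)$ with the following property. If $z\in Z$, $\hat w_j\ge\varepsilon$ for all $j\in K$, $h\in\mathcal F_0$, and $g=A_zh$, then, with $\rho=\rho(z)$,*

$$\|(h/\hat w)_J\|\le C(\|g_J\|+\rho\|g\|),\qquad \operatorname{dist}(h,L_K)\le C\rho\,(\|g_J\|+\rho\|g\|).$$

**Proof.** Write $(a,b):=h/\hat w$ and $\eta:=\|(a_J,b_J)\|$. Lemma 2.1 gives $\|(a,b)\|\le\|g\|$. By (2.2), the entries of $\hat w_{K'}$ are at most $\rho^2/\varepsilon$, and those of $\hat w_J$ are at most $2\rho$.

The space $L_K$ is the kernel of the linear map $h\mapsto(h_{K'},h_J)$ on $\mathcal F_0$. Hence the point $\ell\in L_K$ nearest to $h$ satisfies

$$\|h-\ell\|\le C\|(h_{K'},h_J)\|\le C\rho(\eta+\rho\|g\|). \tag{3.3}$$

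Apply monotonicity to $h-\ell\in\mathcal F_0$ and divide by $\mu^2$:

$$0\le a_J^Tb_J+\sum_{j\in K}\frac{h_j-\ell_j}{\hat w_j}\cdot\frac{h_{j'}}{\hat w_{j'}}\le a_J^Tb_J+\frac{\|h-\ell\|\,\|g\|}{\varepsilon}.$$

Therefore

$$\eta^2=\|g_J\|^2-2a_J^Tb_J\le\|g_J\|^2+C\rho\|g\|(\eta+\rho\|g\|).$$

Solving this quadratic inequality gives the first estimate. The second then follows from (3.3). $\square$

**Lemma 3.2** *Let $K$, $\varepsilon$, and $z$ be as in Lemma 3.1. Suppose that $\bar w\in\mathcal S_K$ satisfies $\bar w\le2\hat w$. Then, for every $\sigma\in[0,1]$,*

$$\|w^+/\hat w\|\le C,\qquad \|(w^+/\hat w)_J\|\le C(\sigma+\rho), \tag{3.4}$$

$$\rho(z^+)+\operatorname{dist}(w^+,\bar w+L_K)\le C\rho(\sigma+\rho), \tag{3.5}$$

*where $C=C(M,K,\varepsilon)$. Moreover,*

$$\sum_{j\in K}\frac{\ell_j\,(w_j^+-2\sigma\hat w_j)}{\hat w_j^2}=0\qquad\text{for all }\ell\in L_K. \tag{3.6}$$

**Proof.** Take $h=w^+-\bar w$, so that $g=2\sigma e-A_z\bar w$. The entries of $A_z\bar w$ lie in $[0,2]$ and vanish on $J$. Thus $\|g\|\le2\sqrt n$ and $\|g_J\|\le2\sqrt n\,\sigma$. Lemmas 2.1 and 3.1 now give (3.4) and the distance bound in (3.5). The bound on $\rho(z^+)$ follows from (3.4), because $r_i\le2\rho$ for $i\in J$.

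Let $\ell=(u,v)\in L_K$. Then $u^TMu=u^Tv=0$. Since $M+M^T$ is positive semidefinite, $M^Tu=-Mu=-v$. It follows that $u^Ts+v^Tx=u^Tq$ on all of $\mathcal F$, and this constant is zero, as one sees at $\bar w$. In particular, $\sum_{j\in K}\ell_jw^+_{j'}=0$. By (2.2) and (2.3), $w^+_{j'}=\mu^2(2\sigma\hat w_j-w_j^+)/\hat w_j^2$. This proves (3.6). $\square$

**Lemma 3.3** *Let $\bar w\in\mathcal S$. If $z\to(0,\bar w)$ in $Z$ and $\sigma\to\bar\sigma$, then*

$$w^+\to\bar w+(2\bar\sigma-1)\,\nu(\bar w). \tag{3.7}$$

**Proof.** Let $K=\operatorname{supp}\bar w$. We have $\hat w\to\bar w$ and $\rho\to0$. By Lemma 3.2, $w^+$ is bounded, and each of its cluster points has the form $\bar w+d$ with $d\in L_K$. Passing to the limit in (3.6) and comparing with (3.2) gives $d=(2\bar\sigma-1)\nu(\bar w)$. $\square$

**Remark 3.1** Near a strictly complementary solution, the algorithm of [11] adds $2\min\{x,s\}-\Phi(z)+\mu^+\partial_\mu\Phi(z)$ to the right side of the second block of (2.1), where $\mu^+$ is the target value of $\mu$. If its regularization term is left out, (2.3) becomes

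$$A_zw^+=2r/(r+|y|)=e+O(\mu^2).$$

So the correction moves $w$ as if $\sigma$ were $1/2$, however fast $\mu$ decreases. By (3.7), this is the only value at which the motion along the solution set vanishes at points other than face centers.

To handle unbounded solution sets we use two known results.

- *Hoffman's bound* [10]. The distance to the solution set of a solvable system of linear equations and inequalities is at most a constant times the residual.
- *The Stewart-Todd bound* [18, 21]. For a fixed subspace, the projections onto it that are orthogonal for some positive diagonal inner product have uniformly bounded Euclidean norms.

**Lemma 3.4** *Let $z^k\in Z$, $\theta(z^k)\to0$, and $\sigma_k\in[0,1]$. Let $(\sigma_k\mu_k,w^{k,+})$ be the Newton points. Then there is a constant $C$ such that, for all $k$,*

$$\|w^{k,+}/\hat w^k\|\le C,\qquad \|w^{k,+}\|\le C(1+\sigma_k\|w^k\|).$$

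**Proof.** It suffices to show that every subsequence has a further subsequence on which such bounds hold. We may therefore assume that, for some $K$ and $\varepsilon>0$, $\hat w_j^k\ge\varepsilon$ for $j\in K$ and $\hat w_j^k\to0$ for $j\notin K$. By (2.2), $K$ is complementary, $\rho(z^k)\to0$, and $w^k-\hat w^k\to0$.

Thus $\hat w^k$ satisfies the linear system defining $\mathcal S_K$ with a residual tending to zero. Finitely generated cones are closed, so $\mathcal S_K\ne\emptyset$. Hoffman's bound provides $\bar w^k\in\mathcal S_K$ with $\bar w^k-\hat w^k\to0$. Lemma 3.2 applies with $\bar w^k$ for large $k$, and gives the first bound.

The affine space $\bar w^k+L_K$ does not depend on $k$. By (3.5), $w^{k,+}=b^k+\ell^k$ with $\{b^k\}$ bounded and $\ell^k\in L_K$. By (3.6), $\ell^k_K$ is the projection of $(2\sigma_k\hat w^k-b^k)_K$ onto $L_K$, viewed in $\Re^K$, for the weights $(\hat w_j^k)^{-2}$. The Stewart-Todd bound gives the second estimate. $\square$

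# 4 Global Convergence to a Face Center

A *smoothing Newton sequence* is an infinite sequence in $Z$ with $z^{k+1}=z^k+\lambda_k\Delta z^k$, where $\lambda_k\in(0,1]$ and $\Delta z^k$ solves (2.1) for some $\sigma_k\in[0,1]$.

**Theorem 4.1** *Let $\{z^k\}$ be a smoothing Newton sequence with $\theta(z^k)\to0$ and $\inf_k\lambda_k>0$.*

*(i) If $\sigma_k\to0$, then $\{w^k\}$ converges to a face center.*

*(ii) If $w^k\to w^*$ and $\sigma_k$ does not tend to $1/2$, then $w^*$ is a face center.*

*The conditions $\inf_k\lambda_k>0$ and $\sigma_k\to0$ both hold if $\mu_{k+1}/\mu_k\to0$.*

**Proof.** The last statement follows from $\mu_{k+1}/\mu_k=1-\lambda_k+\lambda_k\sigma_k\ge\max\{1-\lambda_k,\sigma_k\}$. In case (ii) we have $w^{k,+}\to w^*$. Applying (3.7) to a subsequence with $\sigma_k\to\bar\sigma\ne1/2$ gives $\nu(w^*)=0$. We prove (i) in three steps.

Firstly, Lemma 3.4 gives $\|w^{k,+}\|\le C+\|w^k\|/2$ for large $k$. Hence $\|w^{k+1}\|\le\max\{\|w^k\|,2C\}$, and $\{w^k\}$ is bounded. Its set $\Omega$ of accumulation points is a nonempty compact subset of $\mathcal S$.

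Secondly, let $K$ be minimal under inclusion among the supports of points of $\Omega$. Every point of the compact set $\Omega\cap\mathcal S_K$ has support exactly $K$. So $\Psi_K$ attains its *minimum* on this set at some point $w^*$. Take a subsequence with $w^k\to w^*$ and $\lambda_k\to\lambda>0$. By (3.7), along this subsequence $w^{k+1}\to w^*-\lambda\nu$, where $\nu=\nu(w^*)$. This point also belongs to $\Omega\cap\mathcal S_K$. Concavity and (3.2) with $\ell=\nu$ give

$$\Psi_K(w^*-\lambda\nu)\le\Psi_K(w^*)-\lambda\sum_{j\in K}(\nu_j/w_j^*)^2 .$$

Hence $\nu=0$, and $w^*$ is the unique *maximizer* of $\Psi_K$ on $\mathcal S_K$. Therefore $\Omega\cap\mathcal S_K=\{w^*\}$.

Thirdly, we show that the iterates cannot leave this face. By (3.5), there is a neighborhood $U$ of $(0,w^*)$ such that $\rho(z^{k,+})\le\rho(z^k)/2$ whenever $z^k\in U$ and $k$ is large. For such $k$,

$$\rho(z^{k+1})\le(1-\lambda_k/2)\,\rho(z^k). \tag{4.1}$$

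There is an $\varepsilon>0$ such that, for large $k$, $\rho(z^k)\le\varepsilon$ implies $z^k\in U$. Otherwise some point of $\Omega$ different from $w^*$ would satisfy $y_J=0$, and by (3.1) it would lie in $\mathcal S_K$. Since $w^*\in\Omega$, we have $\rho(z^k)\le\varepsilon$ for arbitrarily large $k$. By induction, (4.1) holds for all large $k$, and so $\rho(z^k)\to0$. By (3.1), $\Omega\subseteq\mathcal S_K$, and hence $\Omega=\{w^*\}$. $\square$

**Theorem 4.2** *For every $z^0\in Z$, Algorithm 2.1 satisfies $\inf_k\lambda_k>0$, and $z^k\to(0,w^*)$ for some face center $w^*$.*

**Proof.** Suppose that the decreasing sequence $\theta(z^k)$ has a positive limit. Then $\sum_k\lambda_k<\infty$ by (2.5), and so $\tau_k:=\mu_k/\mu_0=\prod_{i<k}(1-\lambda_i)$ is bounded away from zero. Since $E\ge0$, the bounded vectors

$$f^k:=\bigl(\tau_k\Phi(z^0)-\Phi(z^k)\bigr)/2$$

are nonnegative.

We use a comparison point, as is usual for infeasible interior-point methods [23]. Fix $\bar w\in\mathcal S$ and put

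$$(\xi^k,\zeta^k):=\tau_k\hat w^0+(1-\tau_k)\bar w+(f^k,f^k)\ \ge\ \tau_k\hat w^0 .$$

These vectors are bounded, and their entries are bounded away from zero. By (2.2),

$$\hat w^k-(\xi^k,\zeta^k)=w^k-\tau_kw^0-(1-\tau_k)\bar w\in\mathcal F_0 .$$

Monotonicity gives $(\zeta^k)^T\hat x^k+(\xi^k)^T\hat s^k\le n\mu_k^2+(\xi^k)^T\zeta^k$. Thus $\{\hat w^k\}$ is bounded, and $\{z^k\}$ lies in a compact subset of $Z$. The continuous function $w^+/\hat w$ is bounded there. Remark 2.1 gives $\inf_k\lambda_k>0$, a contradiction.

Hence $\theta(z^k)\to0$. Lemma 3.4 and Remark 2.1 give $\inf_k\lambda_k>0$, and Theorem 4.1(i) applies. $\square$

The next result concerns the QSZ parameter rule, in the form used in [11], without the correction and regularization terms.

**Corollary 4.1** *Let $\{z^k\}$ be a smoothing Newton sequence with $\theta_k:=\theta(z^k)\to0$. Suppose that $\sigma_k\mu_k=\gamma\theta_k^2$ for large $k$, where $\gamma>0$, and that $\lambda_k$ is the largest of $1,\delta,\delta^2,\dots$ satisfying (2.5).*

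*(i) If $\theta_{k+1}/\theta_k\to0$, then $\{w^k\}$ converges to a face center.*

*(ii) If $\{w^k\}$ converges to a strictly complementary solution, then $\mathcal S$ is bounded and this solution is its analytic center.*

**Proof.** By (2.4) and Lemmas 2.2(ii) and 3.4, for large $k$ and small $\lambda$,

$$\theta(z^k+\lambda\Delta z^k)\le(1-\lambda+\lambda\gamma\theta_k+C\lambda^2)\theta_k .$$

Thus $\inf_k\lambda_k>0$. Since $\mu_{k+1}\ge\sigma_k\mu_k$, we have $\sigma_{k+1}\le(\theta_{k+1}/\theta_k)^2$. So (i) follows from Theorem 4.1(i).

In (ii) the limit has $J=\emptyset$, so its smallest face is $\mathcal S$ by (3.1). By Theorem 4.1(ii), it remains to exclude $\sigma_k\to1/2$. In that case

$$(\theta_{k+1}/\theta_k)^2=\sigma_{k+1}\mu_{k+1}/(\sigma_k\mu_k)=1-\lambda_k/2+o(1).$$

On the other hand, $\mu_k=O(\theta_k^2)$, so (3.7), Lemma 2.2(iii), and (2.4) give $\theta_{k+1}/\theta_k\le1-\lambda_k+o(1)$. These two relations contradict $\inf_k\lambda_k>0$. $\square$

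# 5 Quadratic Convergence

From now on $\sigma=0$. Fix a face center $w^*$ with support $K$, and let $z^*:=(0,w^*)$. Define $N(z):=z^+$ and

$$G(z):=z+\bar\lambda(z)\Delta z=N(z)-R(\Delta z),\qquad R(d):=\frac{\|d\|\,d}{2+2\|d\|},\qquad \omega(z):=\frac{\rho(z)^2}{\mu}.$$

For $(m,h)\in\Re\times\mathcal F_0$, let $\Pi(m,h):=(0,\tilde\ell)$, where $\tilde\ell\in L_K$ is determined by

$$\sum_{j\in K}\frac{\ell_j\tilde\ell_j}{(w_j^*)^2}=\sum_{j\in K}\frac{\ell_j(h_j-h_{j'})}{(w_j^*)^2}\qquad\text{for all }\ell\in L_K .$$

Then $\Pi$ is a linear projection onto $\{0\}\times L_K$.

The map $G$ need not be continuously differentiable up to $z^*$. The next lemma shows that its derivative has a limit within the region where $\omega$ is small, and that the iteration drives $\omega$ down.

**Lemma 5.1** *As $z\to z^*$ in $Z$, the following hold.*

*(i) Both $N(z)$ and $G(z)$ equal $z^*+2\Pi(z-z^*)+O(\|z-z^*\|^2)$.*

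*(ii) $\theta(z(\lambda))\le\bigl(1-\lambda+O(\omega(z))\bigr)\theta(z)$, uniformly for $\lambda\in[0,1]$.*

*(iii) $\omega(z(\lambda))\le\bigl(1-\lambda+O(\rho(z))\bigr)\omega(z)$, uniformly for $\lambda\in[0,\bar\lambda(z)]$.*

*(iv) If also $\omega(z)\to0$, then $G'(z)\to2\Pi$.*

**Proof.** Lemma 3.2 applies near $z^*$ with $\bar w=w^*$, and $\rho=\rho(z)\le\sqrt2\|z-z^*\|$. For $j\in K$ we have

$$\hat w_j=\tfrac12\Bigl(w_j-w_{j'}+\sqrt{(w_j-w_{j'})^2+4\mu^2}\Bigr).$$

This function is smooth near $z^*$, and its derivative at $z^*$ in the direction $(m,h)$ is $h_j-h_{j'}$.

(i) Let $h=w-w^*$. By (3.5), $w^+=w^*+\ell^++O(\rho^2)$ with $\ell^+\in L_K$. Insert this into (3.6) and use $\sum_{j\in K}\ell_j/w_j^*=0$. For unit vectors $\ell\in L_K$ we obtain

$$\sum_{j\in K}\frac{\ell_j\ell_j^+}{\hat w_j^2}=-\sum_{j\in K}\frac{\ell_jw_j^*}{\hat w_j^2}+O(\rho^2)=2\sum_{j\in K}\frac{\ell_j(h_j-h_{j'})}{(w_j^*)^2}+O(\|z-z^*\|^2).$$

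The weights on the left differ from $(w_j^*)^{-2}$ by $O(\|z-z^*\|)$. This proves the claim for $N$. Consequently $\Delta z=O(\|z-z^*\|)$ and $R(\Delta z)=O(\|z-z^*\|^2)$, which proves it for $G$.

(ii) For $i\in J$, Lemma 2.2(i) and (3.5) give $E_i(\lambda)=O(\rho^2)$. For $i\notin J$, Lemma 2.2(iii) gives $E_i(\lambda)=O(\mu^2)$, since $w^+\to w^*$. Now use (2.4) and $\rho^2=\omega\mu\le\omega\theta$.

(iii) By (3.5), $\rho(z(\lambda))\le(1-\lambda+C\rho)\rho$ and $\sqrt2\|\Delta z\|\ge\rho(\Delta z)\ge\rho-C\rho^2$. Since $\Delta z\to0$, near $z^*$ we get

$$1-\lambda\ge1-\bar\lambda(z)=\frac{\|\Delta z\|}{2+2\|\Delta z\|}\ge\frac\rho4 .$$

Therefore

$$\frac{\omega(z(\lambda))}{\omega(z)}\le\frac{(1-\lambda+C\rho)^2}{1-\lambda}\le1-\lambda+(2C+4C^2)\rho .$$

(iv) Let a dot denote the derivative in a unit direction $(m,h)\in\Re\times\mathcal F_0$. All estimates below are uniform in this direction. Direct calculation gives

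$$\frac{\dot{\hat x}}{\hat x}=\frac{\dot y}{r}+\frac{2m\hat s}{\mu r},\qquad \frac{\dot{\hat s}}{\hat s}=-\frac{\dot y}{r}+\frac{2m\hat x}{\mu r}.$$

Both are $O(1/\mu)$, because $r\ge2\mu e$ and $\hat x+\hat s=r$. We have $\dot w^+\in\mathcal F_0$, and differentiating $A_zw^+=0$ gives

$$g:=A_z\dot w^+=\frac{x^+}{\hat x}\,\frac{\dot{\hat x}}{\hat x}+\frac{s^+}{\hat s}\,\frac{\dot{\hat s}}{\hat s}.$$

By (3.4), $\|g\|=O(1/\mu)$ and $\|g_J\|=O(\rho/\mu)$. Lemma 3.1 yields

$$\operatorname{dist}(\dot w^+,L_K)=O(\rho^2/\mu)=O(\omega)\to0 .$$

Next, differentiating (3.6) gives

$$\sum_{j\in K}\frac{\ell_j\dot w_j^+}{\hat w_j^2}=2\sum_{j\in K}\frac{\ell_jw_j^+\dot{\hat w}_j}{\hat w_j^3}\qquad\text{for all }\ell\in L_K .$$

Here $\hat w_j\to w_j^*$, $w_j^+\to w_j^*$, and $\dot{\hat w}_j-(h_j-h_{j'})\to0$. The last two displays imply that $N'(z)\to2\Pi$. Finally, $G'=N'-R'(\Delta z)(N'-I)$, and $R'(d)\to0$ as $d\to0$. $\square$

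**Theorem 5.1** *Let $\{z^k\}$ be generated by Algorithm 2.1 from any $z^0\in Z$, and let $z^*$ be its limit. Then $\omega(z^k)\to0$, $z^{k+1}=G(z^k)$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

**Proof.** Since $\inf_k\lambda_k>0$, Lemma 5.1(iii) gives $\omega(z^k)\to0$. Since $\bar\lambda>1/2$, Lemma 5.1(ii) shows that the first trial step satisfies (2.5) for all large $k$.

Let $d^k:=z^k-z^*$, $a_k:=\|\Pi d^k\|$, and $b_k:=\|d^k-\Pi d^k\|$. By Lemma 5.1(i), for large $k$,

$$a_{k+1}\ge2a_k-C\|d^k\|^2,\qquad b_{k+1}\le C\|d^k\|^2 .$$

Suppose that $a_k>b_k$ for some sufficiently large $k$. Then $C\|d^k\|^2\le a_k/2$, so $a_{k+1}\ge3a_k/2>b_{k+1}$. By induction $a_k$ grows geometrically, which is impossible. Hence $a_k\le b_k$ for all large $k$, and $\|d^{k+1}\|\le2b_{k+1}\le2C\|d^k\|^2$. $\square$

# 6 Convergence to a Vertex

**Lemma 6.1** *For $m=0,1,\dots$, let $G_m(z):=z+\delta^m\bar\lambda(z)\Delta z$. The preimage under $G_m:Z\to Z$ of a set of measure zero has measure zero.*

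**Proof.** We have $x^+=-(M+\operatorname{diag}(\hat s/\hat x))^{-1}q$ and $\|\Delta z\|\ge\mu>0$. Hence $G_m$ is real analytic on the connected set $Z$.

Fix $w$ and let $\mu\to\infty$. Each $\hat s_i/\hat x_i$ is a smooth function of $y_i/\mu$ that equals one at zero. So $N(z)$ stays bounded and $N'(z)\to0$. It follows that $\|\Delta z\|\to\infty$, $\bar\lambda\to1/2$, and $\|\nabla\bar\lambda\|=O(\|\Delta z\|^{-2})$. Thus $G_m'(z)\to(1-\delta^m/2)I$, and $\det G_m'$ is not identically zero.

The zero set of a nonzero real analytic function on a connected open set has measure zero [15]. The rest of $Z$ is covered by countably many open sets on which $G_m$ is a diffeomorphism. The lemma follows. $\square$

**Theorem 6.1** *Let $(0,w^*)$ denote the limit of Algorithm 2.1.*

*(i) For almost every $z^0\in Z$, $w^*$ is a vertex of $\mathcal S$.*

*(ii) For every vertex $\bar w$ of $\mathcal S$ there is an $\varepsilon>0$ such that $w^*=\bar w$ whenever $z^0\in Z$ and $\|z^0-(0,\bar w)\|<\varepsilon$.*

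**Proof.** (i) There are finitely many face centers. So it suffices to fix one, $w^*$, with $L_K\ne\{0\}$, and to show that it attracts a set of measure zero. Define

$$|||d|||:=\max\{\|\Pi d\|,\|d-\Pi d\|\},\qquad V:=\{z\in Z:\|z-z^*\|<\varepsilon,\ \rho(z)^2<\varepsilon\mu\}.$$

The set $V$ is open, and it is convex because $\rho$ is a seminorm. By Lemma 5.1(iv), we can choose $\varepsilon$ so small that $G'-2\Pi$ has operator norm at most $1/4$ on $V$ with respect to $|||\cdot|||$. Then

$$|||G(z)-G(\tilde z)-2\Pi(z-\tilde z)|||\le\tfrac14\,|||z-\tilde z|||\qquad\text{for all }z,\tilde z\in V. \tag{6.1}$$

Let $W$ be the Borel set of points all of whose iterates under $G$, including the point itself, lie in $V$. Suppose that $z,\tilde z\in W$ differ by a nonzero element of $\{0\}\times L_K$. Put $d^k:=G^k(z)-G^k(\tilde z)$. If $\|\Pi d^k\|=|||d^k|||$, as is the case for $k=0$, then (6.1) gives

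$$\|\Pi d^{k+1}\|\ge\tfrac74\|\Pi d^k\|,\qquad \|d^{k+1}-\Pi d^{k+1}\|\le\tfrac14\|\Pi d^k\| .$$

By induction $\|d^k\|\to\infty$, which is impossible since $V$ is bounded. So $W$ meets each translate of $\{0\}\times L_K$ in at most one point. By Fubini's theorem, $W$ has measure zero.

If Algorithm 2.1 converges to $z^*$, then $z^k\in W$ for some $k$, by Theorem 5.1. Thus $z^0$ belongs to one of the countably many sets

$$(G_{m_{k-1}}\circ\cdots\circ G_{m_0})^{-1}(W).$$

Each of them has measure zero by Lemma 6.1.

(ii) At a vertex, $\Pi=0$. Put $\bar z:=(0,\bar w)$. By Lemma 5.1(i), $\|N(z)-\bar z\|\le\|z-\bar z\|$ for all $z\in Z$ in a small ball around $\bar z$. Each new iterate is a convex combination of $z$ and $N(z)$, so the iterates stay in this ball. Choose the ball so that its closure contains no point $(0,w)$ with $w$ another face center, and apply Theorem 4.2. $\square$

**Corollary 6.1** *If (1.1) has more than one solution, then for almost every $z^0\in Z$, Algorithm 2.1 converges $Q$-quadratically to a solution that is neither isolated nor strictly complementary.*

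**Proof.** The set $\mathcal S$ is convex, so no solution is isolated. By (3.1), the smallest face containing a strictly complementary solution is $\mathcal S$, so such a solution is not a vertex. Now apply Theorems 5.1 and 6.1. $\square$

Thus, on these problems, the limit of the uncorrected method almost never satisfies either of the two local hypotheses of [11].

**Remark 6.1** The word "almost" cannot be removed. Let

$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad q=-e .$$

Then $\mathcal S=\{(x,0):x\ge0,\ x_1+x_2=1\}$. If $x_1^0=x_2^0$, symmetry forces convergence to the midpoint. In the relative interior of $\mathcal S$, the limiting map (3.7) for $\sigma=0$ is

$$x_1\mapsto \frac{x_1^2}{x_1^2+(1-x_1)^2}.$$

Its derivative is $2$ at the midpoint and tends to $0$ at both ends.

**Remark 6.2** The optimality conditions of a solvable linear program in inequality form are an LCP with skew-symmetric $M$. In that case $\mathcal S$ is affinely equivalent to the product of the primal and dual optimal sets. So for almost every starting point, Algorithm 2.1 converges quadratically to a pair of primal and dual basic optimal solutions. It needs no nondegeneracy assumption, perturbation of the data, or crossover step.

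# 7 Conclusions

On a solvable monotone LCP, the uncorrected CHKS Newton direction moves the iterates along the solution set toward its boundary. With the step rule of Algorithm 2.1, the limit is always a face center and almost always a vertex, and the convergence is quadratic. The results are asymptotic and assume exact arithmetic. They give no bound on the number of iterations. The rate and the almost-everywhere statement are proved for Algorithm 2.1, whereas for the QSZ rule we have only the conditional statements of Corollary 4.1. It remains open whether vertex selection persists for sufficient matrices, where (3.6) is no longer available, and whether the matrix CHKS function selects extreme solutions of semidefinite programs.
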